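# Quadratic cuts that commute with the objective: tight worst-case gaps for box quadratic programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the minimization of a quadratic function over an $n$-dimensional cube, relaxed by the McCormick envelopes and a set of convex quadratic cuts, as proposed by Lambert and Porumbel. The best cut is obtained by solving the "Shor plus RLT" semi-definite program. We determine what is lost in the worst case by using instead *spectral* cuts, whose matrices commute with the objective matrix. Gaps are measured relative to the range of the objective; the Shor plus RLT gap is then bounded by a constant. With all spectral cuts imposed together, the worst-case gap is $\Theta(\sqrt n/\ln n)$, and it is $\Theta(n^{1/3})$ for concave objectives. In each case one explicit cut attains the optimal order, whereas the usual choices (convex part and eigenvalue shift) leave a worst-case gap of $\Theta(\sqrt n)$. The general lower bound survives branching. We construct instances that one non-spectral cut solves at the root, but that require $2^{\Omega(n)}$ branch-and-bound nodes if each node uses all spectral cuts of the original matrix and $o(n/\ln^2 n)$ arbitrary rank-one cuts.

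**Keywords:** Quadratic programming, quadratic cuts, spectral relaxation, worst-case gap

## 1 Introduction and literature review

We study lower bounds for the box-constrained quadratic program

$$(QBP)\qquad \min\ \{f(x)\equiv\langle Q,xx^\top\rangle+c^\top x\ :\ x\in[-1,1]^n\},$$

where $Q\neq\mathbf 0$ is a real symmetric matrix and $n\ge 2$. Passing to $[0,1]^n$ only multiplies $Q$ by a constant and affects none of our results. Let $f_{\min}$ and $f_{\max}$ be the extreme values of $f$ on the cube, and let $\Delta=f_{\max}-f_{\min}>0$. For a matrix $M$, we write $\|M\|_1=\sum_{i,j}|M_{ij}|$, and $\|M\|_F$ is the Frobenius norm.

On a sub-box $\mathcal B=\prod_i[\ell_i,u_i]$, one replaces $xx^\top$ by a symmetric matrix $Y$. In terms of $Z=Y-xx^\top$, the McCormick set $\mathcal M(\mathcal B)$ [2] is defined by $x\in\mathcal B$ and, for all $i,j$,

$$\begin{aligned}Z_{ij}&\le\min\{(x_i-\ell_i)(u_j-x_j),\ (u_i-x_i)(x_j-\ell_j)\},\\ -Z_{ij}&\le\min\{(x_i-\ell_i)(x_j-\ell_j),\ (u_i-x_i)(u_j-x_j)\}.\end{aligned}\tag{1}$$

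Each $S\succeq\mathbf 0$ gives a convex function, called a *quadric* or *quadratic cut*:

$$f_S(x,Y)=\langle S,xx^\top\rangle+c^\top x+\langle Q-S,Y\rangle=f(x)+\langle Q-S,Z\rangle.\tag{2}$$

Lambert and Porumbel [1] use a set $\mathcal K$ of such matrices simultaneously. We allow $\mathcal K$ to be infinite and put

$$\operatorname{lb}(\mathcal K,\mathcal B)=\min_{(x,Y)\in\mathcal M(\mathcal B)}\ \sup_{S\in\mathcal K}f_S(x,Y),\qquad \operatorname{gap}(\mathcal K,\mathcal B)=\frac{f_{\min}-\operatorname{lb}(\mathcal K,\mathcal B)}{\Delta}.$$

We omit $\mathcal B$ when it is the whole cube.

### 1.1 Known relaxations and their gaps

#### 1.1.1 Linear and semi-definite bounds

The set $\mathcal K=\{\mathbf 0\}$ gives the McCormick linearization. Boland et al. [3] proved that, for bilinear functions, it loses a factor $\Theta(\sqrt n)$ against the convex hull in the worst case. Their explicit example is a Hadamard matrix, a device that we reuse in Section 5 (see also [4]).

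Taking all $S\succeq\mathbf 0$ amounts to imposing $Y\succeq xx^\top$. This is the Shor plus RLT relaxation $(SDP)$ [5], whose gap is bounded by a constant [6, 7]. A single matrix $S_0^*$, derived from a dual solution of $(SDP)$, gives the same bound [8].

#### 1.1.2 Quadratic and spectral bounds

The Cutting Quadrics Algorithm (CQA) of [1] starts from an initial set $\mathcal K_0$ and, in its basic form, adds one rank-one matrix per iteration. Earlier multi-cut schemes use diagonal perturbations of $Q$ [9, 10]. Besides the expensive $S_0^*$, the candidates for $\mathcal K_0$ in [1] include the cheap matrices

$$\mathbf 0,\qquad S^+=\sum_{\lambda_i>0}\lambda_iv_iv_i^\top,\qquad S^{\lambda_{\min}}=Q-\lambda_{\min}I,\tag{3}$$

where $Q=\sum_i\lambda_iv_iv_i^\top$ is an orthonormal eigendecomposition. The merits of such choices are left there to experiment.

The idea of convexifying through the eigendecomposition is old. It underlies the eigenvalue shift [11, 12], the eigen-reformulation of Saxena, Bonami and Lee [13], and the instance-specific relaxations of de Roux et al. [14, 15], which exploit commutation with the objective matrix.

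To our knowledge, the worst-case strength of this whole class of cuts, combined with the McCormick inequalities, has not been determined. Extension complexity bounds such as [16] do not apply, because the cuts depend on the objective. The Hadamard example does not apply either, because the eigenvalue shift reduces its gap to a constant.

### 1.2 Our contributions

We ask whether a better use of the eigendecomposition in $\mathcal K_0$ could replace $S_0^*$. The set of *spectral quadrics* is

$$\mathcal K_Q=\{S\succeq\mathbf 0:\ SQ=QS\}.$$

It contains the matrices (3). It also contains the output of every rule $Q\mapsto S(Q)\succeq\mathbf 0$ with $S(OQO^\top)=OS(Q)O^\top$ for all orthogonal $O$, as one sees by taking $O=I-2v_iv_i^\top$. We obtain the following worst-case gaps.

| Set of quadrics | General $Q$ | Concave case, $Q\preceq\mathbf 0$ |
|---|---|---|
| the three matrices (3) | $\Theta(\sqrt n)$ | $\Theta(\sqrt n)$ |
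| the best single spectral quadric | $\Theta(\sqrt n/\ln n)$ | $\Theta(n^{1/3})$ |
| all spectral quadrics together | $\Theta(\sqrt n/\ln n)$ | $\Theta(n^{1/3})$ |

Thus spectral quadrics can improve the worst-case order of the McCormick gap, but by exactly one logarithmic factor.

The general lower bound holds on instances where $(SDP)$ is exact, and it persists in every branching tree with at most $2^{\gamma n}$ leaves, for an absolute constant $\gamma>0$. If each node also uses $k$ arbitrary rank-one quadrics, the leading term of the bound is divided only by $\sqrt{k+1}$.

Section 2 collects basic estimates. Section 3 constructs a spectral quadric of optimal order. Section 4 proves the matching lower bound and applies it to branch-and-bound. Section 5 treats concave objectives and the matrices (3).

## 2 Basic estimates on the gap of a set of quadrics

We first reduce both upper and lower bounds to statements about matrices.

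**Lemma 1.** *(a) If $S\in\mathcal K$, then $\operatorname{gap}(\mathcal K)\le\|Q-S\|_1/\Delta$.*

*(b) Let $\mathcal B$ have half-widths $r_i=(u_i-\ell_i)/2$, and let $Z$ be symmetric with $|Z_{ij}|\le r_ir_j$ for all $i,j$. Then*

$$\operatorname{gap}(\mathcal K,\mathcal B)\ge\frac1\Delta\inf_{S\in\mathcal K}\langle S-Q,Z\rangle-1.$$

*Proof.* Each minimum in (1) is at most the geometric mean of its two terms, hence at most $r_ir_j\le1$. Together with (2), this gives (a). At the centre $x$ of $\mathcal B$, the constraints (1) are exactly $|Z_{ij}|\le r_ir_j$. Evaluating (2) there and using $f(x)\le f_{\max}$ gives (b). $\square$

We use Grothendieck's inequality (see [17]): for all unit vectors $a_i,b_j$ of a Euclidean space,

$$\sum_{i,j}Q_{ij}\,a_i^\top b_j\le K_G\max_{x,y\in[-1,1]^n}x^\top Qy,\qquad\text{where }K_G<2.\tag{4}$$

The next lemma is its standard dual form.

**Lemma 2.** *There is a diagonal matrix $D$ with $-D\preceq Q\preceq D$ and $\operatorname{tr}D\le2\Delta$. Consequently $\sum_i|\lambda_i|\le2\Delta$.*

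*Proof.* On the cube, $q(x)=x^\top Qx=\frac12(f(x)+f(-x))$ lies in $[f_{\min},f_{\max}]$. Hence $x^\top Qy=q(\frac{x+y}2)-q(\frac{x-y}2)\le\Delta$.

Maximizing the left side of (4) is a strictly feasible semi-definite program. By duality, there are diagonal matrices $D_1,D_2$ with

$$\begin{pmatrix}D_1&-Q\\-Q&D_2\end{pmatrix}\succeq\mathbf 0,\qquad\tfrac12\operatorname{tr}(D_1+D_2)\le2\Delta.$$

Testing on the vectors $(x,\pm x)$ shows that $D=\frac12(D_1+D_2)$ is suitable. Finally, $\sum_i|\lambda_i|\le\sum_iv_i^\top Dv_i=\operatorname{tr}D$. $\square$

**Lemma 3.** *Let $M$ be symmetric and $D$ diagonal.*

*(a) If $D\succ\mathbf 0$, then $\|M\|_1\le\operatorname{tr}D\cdot\|D^{-1/2}MD^{-1/2}\|_F$.*

*(b) If $-D\preceq M\preceq D$, then $\|M\|_1\le\sqrt{\operatorname{rank}M}\,\operatorname{tr}D$.*

*Proof.* Part (a) is the Cauchy–Schwarz inequality with weights $\sqrt{D_{ii}D_{jj}}$. For (b), apply (a) with $D+\varepsilon I$. The scaled matrix has the rank of $M$ and eigenvalues in $[-1,1]$. Then let $\varepsilon\to0$. $\square$

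These lemmas recover the known orders $\operatorname{gap}(\{\mathbf 0\})\le2\sqrt n$ and $\operatorname{gap}(\{Q+D\})\le2$. In general, $Q+D$ is not spectral.

## 3 A spectral quadric that gains a logarithmic factor

We leave the eigenvalues of large modulus to the McCormick inequalities and treat those of small modulus by a shift. The gain comes from passing between the two regimes linearly in $\ln|\lambda|$. Put

$$\nu=\sum_i|\lambda_i|,\qquad\sigma=\nu n^{-5/6},\qquad\tau=\nu n^{-2/3},\qquad\Lambda=\ln\frac\tau\sigma=\frac{\ln n}6.$$

Let $\psi_i=0$ if $|\lambda_i|\le\sigma$, let $\psi_i=1$ if $|\lambda_i|\ge\tau$, and let $\psi_i=\Lambda^{-1}\ln(|\lambda_i|/\sigma)$ otherwise. Define

$$S^{\log}=\sum_i\big(\tau+(1-\psi_i)\lambda_i\big)v_iv_i^\top.$$

All coefficients are non-negative, so $S^{\log}\in\mathcal K_Q$. Computing it takes one eigendecomposition.

**Theorem 1.** *For every instance of $(QBP)$,*

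$$\operatorname{gap}(\{S^{\log}\})\le34\frac{\sqrt n}{\ln n}+7n^{11/24}=O\Big(\frac{\sqrt n}{\ln n}\Big).$$

*Proof.* Let $\Psi=\sum_i\psi_iv_iv_i^\top$ and $M=Q\Psi$, so that $Q-S^{\log}=M-\tau I$. There are three steps:

i) we bound $\|M\|_1$ through two sums $\Sigma_1$ and $\Sigma_2$;

ii) we bound $\Sigma_1$ using the rank of $\Psi$;

iii) we bound $\Sigma_2$ using the slow variation of the $\psi_i$.

(i) Add $(2\Delta/n)I$ to the matrix of Lemma 2. This gives a diagonal $D$ with $-D\preceq Q\preceq D$, $\operatorname{tr}D\le4\Delta$ and $D\succeq(2\Delta/n)I$. Let $W=D^{-1}$ and $\tilde Q=D^{-1/2}QD^{-1/2}$. The operator norm of $\tilde Q$ is at most $1$. Hence, for $p=1,2$,

$$\|(QW)^p\|_F=\|D^{1/2}\tilde Q^pD^{-1/2}\|_F\le\sqrt{4\Delta}\,\sqrt{\frac n{2\Delta}}=\sqrt{2n}.\tag{5}$$

Write $\omega_{ij}=v_i^\top Wv_j$. Lemma 3(a) gives $\|M\|_1^2\le(4\Delta)^2\operatorname{tr}(MWMW)$, and

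$$\operatorname{tr}(MWMW)=\sum_{i,j}\psi_i\psi_j\lambda_i\lambda_j\omega_{ij}^2=\Sigma_1-\Sigma_2,$$

where

$$\Sigma_1=\sum_{i,j}\psi_i^2\lambda_i\lambda_j\omega_{ij}^2,\qquad\Sigma_2=\frac12\sum_{i,j}(\psi_i-\psi_j)^2\lambda_i\lambda_j\omega_{ij}^2.$$

This splitting is borrowed from the IMS localization formula for Schrödinger operators [18]. Logarithmic cut-offs are also classical in that setting.

(ii) At most $\nu/\sigma=n^{5/6}$ of the $\psi_i$ are non-zero, so $\|\Psi^2\|_F\le n^{5/12}$. By (5),

$$|\Sigma_1|=\big|\operatorname{tr}\big(\Psi^2(QW)^2\big)\big|\le\sqrt2\,n^{11/12}.$$

(iii) For $a,b>0$ we have $\sqrt{ab}\,|\ln(a/b)|\le|a-b|$, which is the inequality $|t|\le|\sinh t|$ at $t=\frac12\ln(a/b)$. Since $\psi_i$ is a $\Lambda^{-1}$-Lipschitz function of $\ln|\lambda_i|$, we get

$$(\psi_i-\psi_j)^2|\lambda_i\lambda_j|\le\Lambda^{-2}(|\lambda_i|-|\lambda_j|)^2\le\Lambda^{-2}(\lambda_i^2+\lambda_j^2).$$

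This also holds when $\lambda_i\lambda_j=0$. By (5) again,

$$|\Sigma_2|\le\Lambda^{-2}\sum_{i,j}\lambda_i^2\omega_{ij}^2=\Lambda^{-2}\|QW\|_F^2\le\frac{72\,n}{\ln^2n}.$$

Therefore $\|M\|_1\le\Delta\,(5n^{11/24}+34\sqrt n/\ln n)$. By Lemma 2, $\|\tau I\|_1\le2\Delta n^{1/3}$. Lemma 1(a) concludes the proof. $\square$

## 4 A matching lower bound that survives spatial branching

For a subspace $V\subseteq\mathbb R^n$, let $\mathcal K^V$ be the set of all $S\succeq\mathbf 0$ whose range lies in $V$. Any $k$ rank-one quadrics, with any penalty weights, belong to such a set with $\dim V\le k$.

**Theorem 2.** *There are absolute constants $\alpha,\gamma>0$ such that, for every $n\ge14$, some instance of $(QBP)$ has the following properties.*

*(a) The eigenvalues of $Q$ are distinct.*

*(b) There is a diagonal $D$ with $Q+D\succeq\mathbf 0$ and $\operatorname{gap}(\{Q+D\})=0$. In particular, $(SDP)$ is exact.*

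*(c) For every sub-box $\mathcal B$ with at least a fraction $2^{-\gamma n}$ of the volume of the cube, every integer $k\ge0$ and every subspace $V$ with $\dim V\le k$,*

$$\operatorname{gap}(\mathcal K_Q\cup\mathcal K^V,\mathcal B)\ \ge\ \frac{\alpha\sqrt n}{\sqrt{k+1}\,\ln n}-\frac54.$$

Taking $k=0$ and the whole cube shows that Theorem 1 has the optimal order, even against all spectral quadrics used together.

When the eigenvalues are distinct, $\mathcal K_Q$ is the cone generated by the matrices $v_iv_i^\top$. By Lemma 1(b), we then need a matrix $Z$ with bounded entries such that $\langle Q,Z\rangle$ is very negative although $v_i^\top Zv_i\ge0$ for all $i$. Section 4.1 builds a model of such a pair, with one exceptional eigenvector and with the Frobenius norm in place of the entrywise bound. Section 4.2 provides the tools that remove these two defects.

### 4.1 A chain of blocks that share their eigenvalues

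We use the following elementary fact.

**(F)** *A quadratic form on a Euclidean space takes the same value on all vectors of some orthonormal basis.*

Indeed, after subtracting a multiple of $\|x\|_2^2$ we may assume that the trace is zero. The form then vanishes at some unit vector, and we continue by induction in the orthogonal complement of that vector.

**Lemma 4.** *Let $L\ge0$ be an integer, $m=4^L$ and $s=\sqrt{L+2}$. There are integers $h\le4m/3$ and $d=m+h$, a symmetric matrix $A$ of order $d+h$ and a diagonal matrix $G$ of order $d$ such that, with $\hat G=G\oplus\mathbf 0_h$:*

*(a) $\langle A,\hat G\rangle=-2m/3$ and $\|G\|_F\le s\sqrt m$.*

*(b) $A$ has an orthonormal eigenbasis $w_1,\dots,w_{d+h}$ with $w_i^\top\hat Gw_i=0$ for all $i\ge2$. The eigenvalue of $w_1$ is non-zero.*

*(c) $-(sI_d\oplus E)\preceq A\preceq sI_d\oplus E$ for some diagonal $E$ of order $h$ with $\operatorname{tr}E\le4sm$.*

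*Proof.* Call the first $d$ coordinates *light* and the last $h$ *heavy*, and let $\mu_j=(-2)^j$. Up to a permutation, $A$ and $\hat G$ are block diagonal with the following blocks.

- There are $m$ *base* blocks, each on one light coordinate, where $A=1$ and $\hat G=-2/3$.
- For each *level* $j=0,\dots,L$ there are $4^{L-j}$ blocks, each on one light and one heavy coordinate, where

$$A=\mu_j\begin{pmatrix}0&\sqrt2\\\sqrt2&-1\end{pmatrix},\qquad\hat G=\mu_j\begin{pmatrix}1&0\\0&0\end{pmatrix}.$$

Thus $h=\sum_j4^{L-j}\le4m/3$.

(a) Only the base blocks contribute to $\langle A,\hat G\rangle$. Each level contributes $m$ to $\|G\|_F^2$, and the base contributes $4m/9$.

(b) A block of $A$ of level $j$ has the eigenvectors $(\sqrt2,1)/\sqrt3$ and $(1,-\sqrt2)/\sqrt3$, with eigenvalues $\mu_j$ and $\mu_{j+1}$. The form $\hat G$ takes the values $2\mu_j/3$ and $\mu_j/3$ on them.

The trace of this form on the eigenspace of $\mu_0=1$ is therefore $-2m/3+2m/3=0$. On the eigenspace of $\mu_j$, for $1\le j\le L$, it is

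$$4^{L-j+1}\frac{\mu_{j-1}}3+4^{L-j}\frac{2\mu_j}3=0.$$

Apply (F) in each of these eigenspaces. The only remaining eigenvalue, $\mu_{L+1}$, is simple, and we let $w_1$ be its unit eigenvector.

(c) On the base blocks we use $1\le s$. On a block of level $j$,

$$|\mu_j(2\sqrt2\,yz-z^2)|\le sy^2+\Big(\frac{2\cdot4^j}s+2^j\Big)z^2.$$

The coefficients of $z^2$ define $E$, and $\operatorname{tr}E\le2(L+1)m/s+2m\le4sm$. $\square$

**A small example.** For $L=1$, the trace of $\hat G$ is distributed over the eigenspaces of $A$ as follows.

| | eigenvalue $1$ | eigenvalue $-2$ | eigenvalue $4$ |
|---|---|---|---|
| 4 base blocks | $-8/3$ | | |
| 4 blocks of level 0 | $8/3$ | $4/3$ | |
| 1 block of level 1 | | $-4/3$ | $-2/3$ |

The base alone violates many inequalities $w^\top\hat Gw\ge0$. Each level cancels the imbalance left by the previous one, without changing $\langle A,\hat G\rangle$, until only one eigenvector is affected.

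### 4.2 Bounding the entries and satisfying additional cuts

We use Kashin's theorem [19]: there is an absolute constant $\kappa\in(0,1]$ such that, whenever $N\ge2d$, some $U\in\mathbb R^{N\times d}$ satisfies

$$U^\top U=I_d,\qquad\|Uy\|_1\ge\kappa\sqrt N\,\|y\|_2\quad\text{for all }y\in\mathbb R^d.\tag{6}$$

The next lemma is the dual form of a known tensor product property of such subspaces (see [20]), with some coordinates deleted.

**Lemma 5.** *Let $U$ satisfy (6), and let $T_1,T_2\subseteq\{1,\dots,N\}$ each omit at most $\kappa^2N/4$ indices. Then every $\Gamma\in\mathbb R^{d\times d}$ with $\|\Gamma\|_F\le\kappa^2N/4$ equals $U^\top CU$ for some matrix $C$ supported on $T_1\times T_2$ with entries in $[-1,1]$.*

*Proof.* Let $a=\kappa\sqrt N/2$. By (6) and the Cauchy–Schwarz inequality on the omitted indices, $\sum_{i\in T}|(Uy)_i|\ge a\|y\|_2$ for $T=T_1,T_2$.

The matrices $U^\top CU$ with admissible $C$ form a compact convex set. Its support function at $M\in\mathbb R^{d\times d}$ is $\sum_{T_1\times T_2}|(UMU^\top)_{ij}|$. We have

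$$\begin{aligned}\sum_{T_1\times T_2}|(UMU^\top)_{ij}|&\ge a\sum_{i\in T_1}\Big(\sum_t(UM)_{it}^2\Big)^{1/2}\\&\ge a\Big(\sum_t\Big(\sum_{i\in T_1}|(UM)_{it}|\Big)^2\Big)^{1/2}\ge a^2\|M\|_F\ge\langle M,\Gamma\rangle,\end{aligned}$$

where the second step is the triangle inequality in $\mathbb R^d$. Hence no hyperplane separates $\Gamma$ from this set. $\square$

**Lemma 6.** *Let $Z$ be symmetric with entries in $[-1,1]$, and let $\dim V\le k$. There is $X\succeq\mathbf 0$ with unit diagonal such that $\langle S,Z+\sqrt k\,X\rangle\ge0$ for all $S\in\mathcal K^V$.*

*Proof.* We may assume $V\ne\{0\}$. Let $\mathcal E$ be the set of positive semi-definite matrices with unit diagonal. For $S\in\mathcal K^V$, semi-definite duality gives a diagonal $D\succeq S$ with $\operatorname{tr}D=\max_{X\in\mathcal E}\langle S,X\rangle$. By Lemma 3(b),

$$-\langle S,Z\rangle\le\|S\|_1\le\sqrt k\max_{X\in\mathcal E}\langle S,X\rangle.$$

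The minimax theorem, applied on the compact convex sets $\mathcal E$ and $\{S\in\mathcal K^V:\operatorname{tr}S=1\}$, gives one $X$ that works for all $S$. $\square$

### 4.3 The hard instances

*Proof of Theorem 2.* There are four steps:

i) we construct $Q$;

ii) we choose $c$ so that one quadric is exact, and we estimate $\Delta$;

iii) on a given large sub-box, we find a matrix $Z$ whose quadratic form vanishes on all but two eigenvectors of $Q$;

iv) we correct $Z$ on these two eigenvectors and on $V$.

(i) Let $m=4^L$ be the largest power of $4$ with $14m\le n$, so that $n<56m$. Take $s,h,d,A,G,E$ and the $w_i$ from Lemma 4. Let $N=5m\ge2d$, take $U$ from (6), and put

$$J=U\oplus I_h,\qquad\hat A=JAJ^\top.$$

Note that $J^\top J=I$. Since $2(N+h)\le14m\le n$, we can split the variables into two groups of size $N+h$ and a third group containing the rest. Define

$$Q_0=\begin{pmatrix}\mathbf 0&\hat A&\mathbf 0\\\hat A&\mathbf 0&\mathbf 0\\\mathbf 0&\mathbf 0&\mathbf 0\end{pmatrix}.$$

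The vectors $v_i^\pm=(Jw_i,\pm Jw_i,0)/\sqrt2$ are orthonormal eigenvectors of $Q_0$. Their orthogonal complement consists of the vectors $(y,y',y'')$ with $J^\top y=J^\top y'=0$, and it lies in $\ker Q_0$. We can thus complete them to an orthonormal eigenbasis $\mathcal V$ by vectors that are each supported in a single group.

The eigenvalues of $v_1^+$ and $v_1^-$ are opposite and non-zero. Keep these two eigenvalues and the basis $\mathcal V$, and move every other eigenvalue by at most $1$ so that all become distinct. This defines $Q$ and proves (a). In particular, $\mathcal K_Q$ is generated by the matrices $vv^\top$ with $v\in\mathcal V$.

(ii) Let $F=sI_N\oplus E$. Lemma 4(c) and $UU^\top\preceq I$ give $-F\preceq\hat A\preceq F$. By polarization, $2|y^\top\hat Ay'|\le y^\top Fy+y'^\top Fy'$. The diagonal matrix $D=(F\oplus F\oplus\mathbf 0)+I_n$ therefore satisfies

$$-D\preceq Q\preceq D,\qquad\operatorname{tr}D\le2(5sm+4sm)+56m\le74sm.$$

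Let $\bar S=Q+D$, so that $\mathbf 0\preceq\bar S\preceq2D$. Choose $c=-2\bar S\mathbf 1$, where $\mathbf 1$ is the all-ones vector. Expanding (2) gives

$$f_{\bar S}(x,Y)=f(\mathbf 1)+(x-\mathbf 1)^\top\bar S(x-\mathbf 1)+\sum_iD_{ii}(1-Y_{ii}).$$

On the cube, (1) implies $Y_{ii}\le1$. Hence $\operatorname{lb}(\{\bar S\})=f(\mathbf 1)=f_{\min}$, which proves (b).

With $Y=xx^\top$, the same identity shows that $f(x)-f_{\min}\le9\operatorname{tr}D$ on the cube and that $f(0)-f_{\min}\ge\operatorname{tr}D$. Thus

$$\operatorname{tr}D\le\Delta\le666\,sm.\tag{7}$$

(iii) Let $\gamma=\kappa^2/45$, and let $\mathcal B$ have half-widths $r_i$ with $\prod_ir_i\ge2^{-\gamma n}$. Call a variable *wide* if $r_i\ge1/2$. At most $\gamma n\le\kappa^2N/4$ variables are not wide. Let $T_1$ and $T_2$ index the wide variables among the first $N$ variables of the first and second groups, respectively.

Put $\theta=\kappa^2N/(4s\sqrt m)$. By Lemmas 4(a) and 5, some $C$ supported on $T_1\times T_2$, with entries in $[-1,1]$, satisfies $U^\top CU=\theta G$. Let $\hat C=C\oplus\mathbf 0_h$, so that $J^\top\hat CJ=\theta\hat G$, and set

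$$Z=\begin{pmatrix}\mathbf 0&\hat C&\mathbf 0\\\hat C^\top&\mathbf 0&\mathbf 0\\\mathbf 0&\mathbf 0&\mathbf 0\end{pmatrix}.$$

If $v$ is supported in a single group, then $v^\top Zv=0$. Moreover, $(v_i^\pm)^\top Zv_i^\pm=\pm\theta\,w_i^\top\hat Gw_i$. By Lemma 4(b),

$$v^\top Zv=0\quad\text{for all }v\in\mathcal V\setminus\{v_1^+,v_1^-\}.\tag{8}$$

The matrix $Q-Q_0$ is a linear combination of the matrices $vv^\top$ with $v$ as in (8). Hence

$$\langle Q,Z\rangle=\langle Q_0,Z\rangle=2\theta\langle A,\hat G\rangle=-\frac{5\kappa^2m^{3/2}}{3s}.\tag{9}$$

(iv) Let $\Pi$ be the coordinate projection on the wide variables, so that $Z=\Pi Z\Pi$. Put $V'=V+\operatorname{span}(v_1^+,v_1^-)$ and $\rho=\sqrt{k+2}$. Apply Lemma 6 to $Z$ and the subspace $\Pi V'$, whose dimension is at most $k+2$. With the resulting $X$, define

$$Z'=\frac{\Pi(Z+\rho X)\Pi}{4(1+\rho)}.$$

The entries of $Z'$ have modulus at most $1/4$, and they vanish unless both indices are wide. Thus $|Z'_{ij}|\le r_ir_j$ for all $i,j$.

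If $S\in\mathcal K^{V'}$, then $\Pi S\Pi\in\mathcal K^{\Pi V'}$, so $\langle S,Z'\rangle\ge0$. This covers $\mathcal K^V$ and the two generators of $\mathcal K_Q$ given by $v_1^\pm$. For every other $v\in\mathcal V$, (8) and $X\succeq\mathbf 0$ give $v^\top Z'v\ge0$. Hence $\langle S,Z'\rangle\ge0$ for all $S\in\mathcal K_Q\cup\mathcal K^V$.

Finally, $\langle Q,\Pi X\Pi\rangle\le\langle D,\Pi X\Pi\rangle\le\operatorname{tr}D\le\Delta$. Lemma 1(b), (7) and (9) now give

$$\operatorname{gap}(\mathcal K_Q\cup\mathcal K^V,\mathcal B)\ge-\frac{\langle Q,Z'\rangle}\Delta-1\ge\frac{5\kappa^2\sqrt m}{12\cdot666\,s^2(1+\rho)}-\frac54.$$

We have $\sqrt m\ge\sqrt n/8$, $s^2=L+2\le\ln n$ and $1+\rho\le3\sqrt{k+1}$. So (c) holds with $\alpha=\kappa^2/40000$. $\square$

The diagonal of $Z'$ is non-negative, so the bound also holds when the inequalities $x_i^2\le Y_{ii}$ are added.

### 4.4 The size of the branch-and-bound tree

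**Corollary 1.** *On the instance of Theorem 2, consider a spatial branch-and-bound tree whose leaves are boxes covering the cube. Suppose that each leaf is bounded using its McCormick inequalities, any subset of $\mathcal K_Q$, and further quadrics of total rank at most $k$ chosen freely for that leaf. If the tree has at most $2^{\gamma n}$ leaves, then the bound of some leaf is at most*

$$f_{\min}-\Big(\frac{\alpha\sqrt n}{\sqrt{k+1}\,\ln n}-\frac54\Big)\Delta.$$

*In particular, if $k+1\le\alpha^2n/(6\ln^2n)$, more than $2^{\gamma n}$ leaves are needed even to certify the bound $f_{\min}-\Delta$.*

*Proof.* Some leaf has at least a fraction $2^{-\gamma n}$ of the volume. Apply Theorem 2(c) to it, with $V$ the sum of the ranges of its further quadrics. The last claim follows from $\sqrt6-5/4>1$. $\square$

This applies to the rank-one version of CQA started from any $\mathcal K_0\subseteq\mathcal K_Q$, with any variable branching rule and any penalty parameters. Here $k$ bounds the number of generated cuts present at a node, including inherited ones.

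The admissible order of $k$ is optimal up to the factor $\ln^2n$. Indeed, $\bar S$ is the average of $n$ positive semi-definite matrices of rank at most one, and $f_S$ is affine in $S$. These $n$ quadrics therefore close the gap at the root.

The aggregated cuts used in the experiments of [1] may have large rank, and they count in $k$ with that rank. The corollary does not cover methods that diagonalize a rescaled or restricted matrix at each node.

## 5 Concave objectives and the usual initial quadrics

For concave objectives, spectral quadrics gain a polynomial factor. With $\tau=n^{-2/3}\sum_i|\lambda_i|$ as before, define

$$S^\tau=\sum_i\max\{\lambda_i+\tau,0\}\,v_iv_i^\top\in\mathcal K_Q.$$

For a power of two $m\ge2$, let $H$ be the Sylvester–Hadamard matrix of order $m$. It is symmetric with entries $\pm1$, and it satisfies $H^2=mI$ and $\operatorname{tr}H=0$. Thus $P=\frac12(I+H/\sqrt m)$ is an orthogonal projector of rank $m/2$, and $\langle P,H\rangle=m^{3/2}/2$.

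**Theorem 3.** *If $Q\preceq\mathbf 0$, then $\operatorname{gap}(\{S^\tau\})\le4n^{1/3}$. Conversely, for every $n\ge8$, some instance with $Q\prec\mathbf 0$ has $\operatorname{gap}(\mathcal K_Q)\ge n^{1/3}/6-1$.*

*Proof.* If $Q\preceq\mathbf 0$, then $S^\tau-Q=\tau I+M$, where $M=\sum_i\max\{|\lambda_i|-\tau,0\}\,v_iv_i^\top$. The rank of $M$ is at most $n^{2/3}$, and $\mathbf 0\preceq M\preceq-Q\preceq D$ for the matrix $D$ of Lemma 2. Lemma 3(b) gives $\|M\|_1\le2\Delta n^{1/3}$. Since also $n\tau\le2\Delta n^{1/3}$, Lemma 1(a) proves the upper bound.

For the lower bound, let $m$ be the largest power of two with $m\le n^{2/3}$. Then $m\le n/2$ and $m^{3/2}\le n$. Put

$$Q_0=(-P)\oplus\mathbf 0_{n-m},\qquad Z=H\oplus I_{n-m}.$$

The form $Z$ is positive definite on the range of $Q_0$. Its trace on $\ker Q_0$ is $n-m-m^{3/2}/2\ge0$. By (F), $Q_0$ has an orthonormal eigenbasis $v_1,\dots,v_n$ with $v_i^\top Zv_i\ge0$ for all $i$.

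Let $c=0$ and $Q=Q_0-\sum_i\varepsilon_iv_iv_i^\top$, where the $\varepsilon_i\in(0,m/n]$ make the eigenvalues distinct. Then $Q\prec\mathbf 0$, $\Delta\le2m$ and $\langle Q,Z\rangle\le-m^{3/2}/2$. Moreover, $\langle S,Z\rangle\ge0$ for all $S\in\mathcal K_Q$. Lemma 1(b) gives $\operatorname{gap}(\mathcal K_Q)\ge\sqrt m/4-1\ge n^{1/3}/6-1$. $\square$

We finally show that the usual matrices attain neither the order of Theorem 1 nor that of Theorem 3.

**Proposition 1.** *Let $\mathcal K_0=\{\mathbf 0,S^+,S^{\lambda_{\min}}\}$. Every instance has $\operatorname{gap}(\mathcal K_0)\le2\sqrt n$. For every $n\ge3$, some instance with $Q\preceq\mathbf 0$ has $\operatorname{gap}(\mathcal K_0)\ge\sqrt n/12-1$.*

*Proof.* The upper bound was noted at the end of Section 2. For the lower bound, let $m$ be the largest power of two with $m\le n-1$, so that $m\ge n/2$. Take

$$c=0,\qquad Q=-\big(P\oplus(m)\oplus\mathbf 0\big),\qquad Z=\tfrac12(H+I)\oplus\mathbf 0,$$

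where $(m)$ is a block of order one. Then $\Delta\le2m$, $S^+=\mathbf 0$ and $S^{\lambda_{\min}}-Q=mI$. We have $\langle-Q,Z\rangle\ge m^{3/2}/4$ and $\langle mI,Z\rangle=m^2/2$. Lemma 1(b) gives $\operatorname{gap}(\mathcal K_0)\ge\sqrt m/8-1\ge\sqrt n/12-1$. $\square$

## 6 Conclusions

We have determined, up to constant factors, how far the worst-case gap of the multi-quadric relaxation can be reduced with cuts that commute with the objective matrix. The order $\sqrt n$ of the usual choices can be lowered to $\sqrt n/\ln n$ in general and to $n^{1/3}$ for concave objectives, and no further. In both cases, one quadric attains the same worst-case order as the whole spectral cone.

The semi-definite solve at the root in [1] therefore has no spectral substitute in the worst case. On our instances it closes the gap at once. All spectral quadrics, together with $o(n/\ln^2n)$ rank-one cuts per node, require an exponential tree.

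These results are asymptotic and their constants are large, so they do not predict the behaviour of $S^{\log}$ or $S^\tau$ on benchmark instances. We also do not claim that the factor $\sqrt{k+1}$ in Theorem 2 is optimal for intermediate values of $k$.
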